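\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\AR}{\mathsf{AR}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\dx}{\,\mathrm{d}x}

\title{Learning Reserve Prices in Second-Price Auctions:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jin, Lu and Xiao showed that one algorithm learns a nearly optimal {\sf Anonymous Reserve} auction from a number of samples that does not grow with the number of bidders. Their theorem covers $[0,1]$-bounded, $[1,H]$-bounded, regular, and monotone hazard rate (MHR) values. We give a short proof of the whole theorem, for the same algorithm and with the same logarithmic factors, including correlated bounded values and discrete MHR values.

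All four bounds come from one inequality about the tail of the winner's payment. The proof needs no auxiliary instance, no exponential extreme value theorem, and no bound on the optimal reserve.
\end{abstract}

\section{Introduction}

A seller who runs a second-price auction has one number to choose, the reserve price, and usually has only past bids to choose it from. How many past auctions are enough? Cole and Roughgarden \cite{CR14} asked this question for the revenue-optimal {\sf Myerson Auction} \cite{M81}, and Guo, Huang and Zhang \cite{GHZ19} showed that the answer there is nearly linear in the number $n$ of bidders. For the second-price auction with {\sf Anonymous Reserve}, Jin, Lu and Xiao \cite{JLX23} proved the bounds in Table~\ref{tbl}, in which $n$ does not appear. We give a simpler proof of their theorem.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c||c|l|}
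\hline
setting & samples \cite{JLX23} & what the proof below uses \\
\hline\hline
$[0,1]$-additive & $\widetilde O(\eps^{-2})$ & the payment is at most $1$ \\ \hline
$[1,H]$ & $\widetilde O(H\eps^{-2})$ & the payment is at most $H$, and $\OPT\ge1$ \\ \hline
regular & $\widetilde O(\eps^{-3})$ & capping the reserve and the payment at $T$ costs at most $2/T$ \\ \hline
MHR & $\widetilde O(\eps^{-2})$ & the payment reaches $x$ with probability at most $(3/x)^3$ \\ \hline
\end{tabular}
\caption{The four settings. In the last two rows, the optimal revenue $\OPT$ is scaled to $1$.}
\label{tbl}
\end{table}

Their algorithm shades the empirical distributions of the two highest bids and then optimizes the reserve. Let $Q_r(x)$ be the probability that the auction with reserve $r$ collects at least $x$. We show that, given $m$ samples, with high probability the learned reserve earns at least
\[
\int_0^\infty \Big(Q_r(x)-7\sqrt{\beta\, Q_r(x)}\Big)_+\dx
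\qquad\text{for every } r, \text{ where } \beta=\widetilde O(1/m).
\]
The integral of $Q_r$ is exactly the revenue of $r$. So it only remains to integrate $\sqrt{Q_r}$, and the crude facts in the last column of Table~\ref{tbl} suffice for that.

\subsection{Comparison with Previous Approaches}

The closest work is the original proof \cite{JLX23}, which builds on the ``shrink-then-optimize'' framework of \cite{GHZ19}. We keep the revenue monotonicity step of that framework. We also use the inequality of \cite{JLX23} between the two highest values (Part~1 of Lemma~\ref{lem:regular}), which we prove again. The other steps are replaced.

\medskip\noindent{\bf Concentration.}
The original proof bounds the sampling error through the true variance, solves a quadratic to pass to the empirical variance, and compares the result with a second shaded instance. We apply Bernstein's inequality once for each possible value of the empirical frequency, in the manner of the confidence bands of \cite{BJ79,O95}. This shows directly that the amount shaded is a confidence radius.

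\medskip\noindent{\bf Bounded and Regular Values.}
These three settings have separate analyses in \cite{JLX23}. The $[1,H]$ analysis locates an optimal reserve and splits the loss at a quantile. The regular analysis truncates two distributions at different quantiles, runs a hybrid argument, and compares with triangular distributions. Here the three settings share one application of the Cauchy--Schwarz inequality.

\medskip\noindent{\bf MHR Values.}
The original proof derives an exponential tail bound from a reduction to exponential distributions and a series expansion. It then bounds the optimal reserve and the support of the shaded instance. We observe that a cubic tail bound already controls the loss at every reserve, and we obtain one by drawing the values three times.

\subsection{Other Related Work}

The distributional inequalities that we use are weak forms of known closure properties, and we claim no novelty for them. Feng and Jin \cite{FJ24} prove that quasi-regular distributions, a class that goes back to \cite{HR14}, and quasi-MHR distributions are closed under order statistics. They also extend the result of \cite{JLX23} to these classes. The quasi-MHR closure has its origin in reliability theory \cite{BEM66}. We need only one consequence of each closure property, for the maximum alone (Part~2 of Lemma~\ref{lem:regular}, and Lemma~\ref{lem:mhr}), and we prove both directly. The idea that regularity lets the seller ignore prices that rarely sell appears in \cite{DRY15}.

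The bounds in Table~\ref{tbl} are tight up to logarithmic factors by the single-bidder lower bounds of \cite{HMR18,GHZ19}; the MHR lower bound uses discrete distributions. For one bidder, Jin, Tang, Wang and Zhang \cite{JTWZ26} recently removed the factor $\ln\eps^{-1}$ from the regular and MHR upper bounds.

\medskip\noindent{\bf Organization.}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:alg} states the algorithm and the theorem, and derives the inequality displayed above. Section~\ref{sec:smooth} applies it to the four settings. The concentration lemma is proved in Appendix~\ref{app}.

\section{Notation and Preliminaries}
\label{sec:prelim}

{\bf Notation.} We write $[n]=\{1,\dots,n\}$ and $(z)_+=\max\{z,0\}$, and we set $\ln 0=-\infty$.

\subsection{Probability}

The value vector $(s_j)_{j\in[n]}\in\mathbb R_{\ge0}^n$ is drawn from an instance $\mathcal F$. Its two highest entries are $s_{(1)}\ge s_{(2)}$, with $s_{(2)}=0$ if $n=1$. We work with the tail probabilities
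\[
p_j(v)=\Pr[s_j\ge v]\quad (j\in[n]),
\qquad\qquad
q_i(v)=\Pr[s_{(i)}\ge v]\quad (i\in\{1,2\}).
\]
In the two bounded settings, $\mathcal F$ is any distribution on $[0,1]^n$ or $[1,H]^n$, with arbitrary correlation. In the other two settings, the values are independent but need not be identically distributed.

\medskip\noindent{\bf Regular Distribution.}
Each $s_j$ has a density $f_j$ on an interval, and possibly an atom at the top of that interval. The virtual value $v-p_j(v)/f_j(v)$ is non-decreasing. We use this condition in its standard form \cite{BR89}: the revenue curve
\[
\rho_j(y)=y\cdot\max\{v: p_j(v)\ge y\}
\]
is concave on $(0,1]$. Indeed, for $v$ in the support with $p_j(v)>0$ we have $\rho_j(p_j(v))=v\,p_j(v)$, and the slope of the curve there is the virtual value. An atom at the top value $b$ adds an initial segment of slope $b$, which is at least every virtual value.

\medskip\noindent{\bf MHR Distribution.}
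A \emph{continuous} MHR value is supported on an interval on which $L_j=\ln p_j$ is concave; an atom at the top is allowed. Since $L_j$ is non-increasing and equals $0$ up to the left endpoint, it is concave on all of $\mathbb R_{\ge0}$. A \emph{discrete} MHR value lies in $\{\Delta,2\Delta,\dots\}$ for some $\Delta>0$, and the piecewise linear function $L_j$ that interpolates $\ln p_j$ at the multiples of $\Delta$ is concave. An instance may contain bidders of both kinds.

\subsection{Anonymous Reserve}

Under a reserve $r\ge0$, the payment is $\max\{r,s_{(2)}\}$ if $s_{(1)}\ge r$, and zero otherwise. So the payment reaches $x>0$ with probability
\begin{equation}\label{eq:Q}
Q_r(x)=\begin{cases} q_1(r) & \text{if } x\le r,\\ q_2(x) & \text{if } x>r.\end{cases}
\end{equation}
Integrating gives the revenue formula of \cite{CGM15}:
\[
\AR(r)=\int_0^\infty Q_r(x)\dx = r\,q_1(r)+\int_r^\infty q_2(x)\dx .
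\]
The benchmark is $\OPT=\sup_{r\ge0}\AR(r)$. The supremum need not be attained.

\section{Empirical Algorithm}
\label{sec:alg}

Given the number of samples $m\ge1$ and the failure probability $\delta\in(0,1)$, define
\[
\beta=\frac{\ln(8m/\delta)}{m},
\qquad\qquad
w(a)=\sqrt{2\beta\, a(1-a)}+4\beta \quad\text{for } a\in[0,1].
\]
The algorithm of \cite{JLX23} replaces each empirical CDF value $x$ with $\min\{1,x+w(x)\}$. Since $w(x)=w(1-x)$, it reads as follows in terms of tails.\footnote{A maximizer exists in the last step. The function $(a-w(a))_+$ is convex, non-negative and zero at $a=0$, hence non-decreasing. So each $\widetilde q_i$ is a non-increasing, left-continuous step function. The objective is therefore upper semicontinuous, and it vanishes beyond the largest sampled value.}

\begin{algorithm}[H]
\caption{Empirical Algorithm \cite{JLX23}}
\label{alg}
{\bf Input:} $m$ independent value vectors drawn from $\mathcal F$
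\begin{algorithmic}[1]
\State For $i\in\{1,2\}$, let $\widehat q_i(v)$ be the fraction of samples whose $i$-th highest entry is at least $v$.
\State For $i\in\{1,2\}$, let $\widetilde q_i(v)=\big(\widehat q_i(v)-w(\widehat q_i(v))\big)_+$.
\State \Return any maximizer $\widetilde r\ge 0$ of $\widetilde{\AR}(r)=r\,\widetilde q_1(r)+\int_r^\infty \widetilde q_2(x)\dx$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~1]{JLX23}}]
\label{thm}
Let $\eps,\delta\in(0,1)$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies $\AR(\widetilde r)\ge\OPT-\eps$ in the first setting below, and $\AR(\widetilde r)\ge(1-\eps)\cdot\OPT$ in the other three, once $m$ reaches a threshold of the stated order:
\begin{enumerate}
\item $O\big(\eps^{-2}(\ln\eps^{-1}+\ln\delta^{-1})\big)$ if $\mathcal F$ is supported on $[0,1]^n$;
\item $O\big(\eps^{-2}H(\ln\eps^{-1}+\ln H+\ln\delta^{-1})\big)$ if $\mathcal F$ is supported on $[1,H]^n$;
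\item $O\big(\eps^{-3}(\ln\eps^{-1}+\ln\delta^{-1})\big)$ if $\mathcal F$ is regular;
\item $O\big(\eps^{-2}(\ln\eps^{-1}+\ln\delta^{-1})\big)$ if $\mathcal F$ is MHR.
\end{enumerate}
\end{theorem}

We will prove that for every $m$, with probability at least $1-\delta$, the loss $\OPT-\AR(\widetilde r)$ is at most
\begin{equation}\label{eq:goal}
7\sqrt\beta,\qquad 7\sqrt{\beta H}\cdot\OPT,\qquad 9\beta^{1/3}\cdot\OPT,\qquad 63\sqrt\beta\cdot\OPT
\end{equation}
in the four settings, respectively. The theorem then needs $\beta\le\gamma$, where $\gamma$ is $(\eps/7)^2$, $(\eps/7)^2/H$, $(\eps/9)^3$ or $(\eps/63)^2$. This holds for all $m\ge\frac2\gamma\ln\frac{16}{\gamma\delta}$, because then
\[
m\beta=\ln\frac{\gamma m}{2}+\ln\frac{16}{\gamma\delta}\le\frac{\gamma m}{2}+\frac{\gamma m}{2}.
\]

\noindent{\bf Analysis via Revenue Monotonicity.}
The samples enter the proof only through the next lemma, which is proved in Appendix~\ref{app}.

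\begin{lemma}\label{lem:band}
With probability at least $1-\delta$, for both $i\in\{1,2\}$ and all $v\ge0$,
\[
q_i(v)-7\sqrt{\beta\,q_i(v)}\;\le\;\widetilde q_i(v)\;\le\; q_i(v).
\]
\end{lemma}

From here to the end of Section~\ref{sec:smooth}, we assume that this event occurs.

\begin{lemma}\label{lem:main}
For every reserve $r\ge0$,
\[
\AR(\widetilde r)\ge\int_0^\infty\Big(Q_r(x)-7\sqrt{\beta\,Q_r(x)}\Big)_+\dx .
\]
\end{lemma}

\begin{proof}
Since $q_i\ge\widetilde q_i$ and $\widetilde r$ maximizes $\widetilde{\AR}$,
\[
\AR(\widetilde r)\ge\widetilde{\AR}(\widetilde r)\ge\widetilde{\AR}(r)=\int_0^r\widetilde q_1(r)\dx+\int_r^\infty\widetilde q_2(x)\dx .
\]
Both integrands are non-negative. By Lemma~\ref{lem:band} and \eqref{eq:Q}, both are at least $Q_r(x)-7\sqrt{\beta\,Q_r(x)}$.
\end{proof}

\section{Revenue Smoothness}
\label{sec:smooth}

We now deduce the four bounds in \eqref{eq:goal}. For the first three, we stop the integral in Lemma~\ref{lem:main} at a level $T$.

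\begin{lemma}[Capping]\label{lem:cap}
If $\OPT<\infty$, then for every $T>0$,
\[
\AR(\widetilde r)\;\ge\;\sup_{r\le T}\AR(r)\;-\;\int_T^\infty q_2(x)\dx\;-\;7\sqrt{\beta T\cdot\OPT}.
\]
\end{lemma}

\begin{proof}
Let $r\le T$. Lemma~\ref{lem:main} gives $\AR(\widetilde r)\ge\int_0^T Q_r-7\sqrt\beta\int_0^T\sqrt{Q_r}$. The first integral equals $\AR(r)-\int_T^\infty q_2$. By Cauchy--Schwarz, the second is at most $\big(T\int_0^T Q_r\big)^{1/2}\le\sqrt{T\cdot\OPT}$.
\end{proof}

\subsection{\texorpdfstring{$[0,1]$}{[0,1]}-Bounded Setting}

Take $T=1$ in Lemma~\ref{lem:cap}. No value exceeds $T$, so the supremum equals $\OPT$ and the integral vanishes. As $\OPT\le1$, the loss is at most $7\sqrt\beta$.

\subsection{\texorpdfstring{$[1,H]$}{[1,H]}-Bounded Setting}

Take $T=H$. For the same reason, the loss is at most $7\sqrt{\beta H\cdot\OPT}$. As $\OPT\ge\AR(1)\ge1$, this is at most $7\sqrt{\beta H}\cdot\OPT$.

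\subsection{Continuous Regular Setting}

Now the cap has two costs: we give up payments above $T$, and we give up reserves above $T$. The next lemma has one inequality for each.

\begin{lemma}\label{lem:regular}
For independent regular values:
\begin{enumerate}
\item $q_2(v)\le q_1(v)^2$ for all $v>0$.
\item $T\,q_1(T)\ge\big(1-q_1(T)\big)\cdot r\,q_1(r)$ for all $r\ge T>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Part~1, reveal the values one at a time. Some value reaches $v$ with probability $q_1(v)$. Given the index of the first one that does, a later one does so with probability at most $q_1(v)$, by independence.

For Part~2, we start with a single bidder $j$ and show that
\begin{equation}\label{eq:single}
T\,p_j(T)\ge\big(1-p_j(T)\big)\cdot r\,p_j(r).
\end{equation}
Let $y=p_j(r)$ and $z=p_j(T)$, so that $y\le z$. The claim is trivial if $y=0$ or $z=1$. Otherwise $T$ and $r$ lie in the support. Concavity and $\rho_j(1)\ge0$ then give $\rho_j(z)\ge\frac{1-z}{1-y}\,\rho_j(y)\ge(1-z)\,\rho_j(y)$, which is \eqref{eq:single}. Therefore
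\begin{align*}
T\,q_1(T)
&\ge\sum_{j}T\,p_j(T)\prod_{k\ne j}\big(1-p_k(T)\big)
&&\text{(exactly one value reaches $T$)}\\
&\ge\prod_{k}\big(1-p_k(T)\big)\cdot\sum_j r\,p_j(r)
&&\text{(inequality \eqref{eq:single})}\\
&\ge\big(1-q_1(T)\big)\cdot r\,q_1(r).
&&\text{(union bound)}\qedhere
\end{align*}
\end{proof}

\noindent{\bf Revenue Loss.}
Part~2, at any $T$ with $q_1(T)<1$, shows that $r\,q_1(r)$ is bounded. Part~1 then shows that $q_2$ is integrable, so $\OPT<\infty$. There is nothing to prove if $\OPT=0$, so we choose the unit of money to make $\OPT=1$. Then $v\,q_1(v)\le\AR(v)\le1$ for all $v$, and each of the two costs is at most $1/T$:
\begin{itemize}
\item By Part~1, $\int_T^\infty q_2(x)\dx\le\int_T^\infty x^{-2}\dx=1/T$.
\item By Part~2, every $r>T$ has $\AR(r)-\AR(T)\le r\,q_1(r)-T\,q_1(T)\le q_1(T)\cdot r\,q_1(r)\le1/T$. Hence $\sup_{r\le T}\AR(r)\ge1-1/T$.
\end{itemize}
Lemma~\ref{lem:cap} with $T=\beta^{-1/3}$ gives
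\[
\AR(\widetilde r)\ge1-2/T-7\sqrt{\beta T}=1-9\beta^{1/3}.
\]

\subsection{MHR Setting}

Here no cap is needed, because the next lemma makes $\sqrt{Q_r}$ integrable, uniformly in $r$.

\begin{lemma}\label{lem:mhr}
For independent MHR values, continuous or discrete, $q_1(3v)\le q_1(v)^3$ for all $v>0$.
\end{lemma}

\begin{proof}
We first show that $p_j(3v)\le p_j(v)^3$ for each bidder. If $L_j(u)=0$, concavity gives $L_j(u+3t)\le3L_j(u+t)$ for all $t\ge0$. For a continuous bidder, take $u=0$ and $t=v$. For a discrete bidder, let $k\ge0$ be the integer with $k\Delta<v\le(k+1)\Delta$, and take $u=\Delta$ and $t=k\Delta$. Since the value is a multiple of $\Delta$,
\[
p_j(3v)\le p_j\big((3k+1)\Delta\big)\le p_j\big((k+1)\Delta\big)^3=p_j(v)^3 .
\]
By independence, it follows that
\[
q_1(3v)=1-\prod_j\big(1-p_j(3v)\big)\le1-\prod_j\big(1-p_j(v)^3\big).
\]
Draw three independent value vectors. The right-hand side is the probability that some bidder reaches $v$ in all three draws. In that event the highest value reaches $v$ in all three draws, which happens with probability $q_1(v)^3$.
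\end{proof}

\noindent{\bf Revenue Loss.}
Each $L_j$ is concave and tends to $-\infty$, so it eventually decreases at least linearly. Thus each value has a finite mean and $\OPT<\infty$. As before, we may take $\OPT=1$, so that $q_1(v)\le1/v$. The payment never exceeds the highest value, so for every reserve $r$ and every $x>0$,
\[
Q_r(x)\le q_1(x)\le q_1(x/3)^3\le(3/x)^3 .
\]
Lemma~\ref{lem:main} now gives
\[
\AR(\widetilde r)\ge\AR(r)-7\sqrt\beta\int_0^\infty\min\big\{1,(3/x)^{3/2}\big\}\dx=\AR(r)-63\sqrt\beta .
\]
Taking the supremum over $r$ yields the last bound in \eqref{eq:goal}, and Theorem~\ref{thm} follows.

\section{Conclusion and Further Discussion}

Lemma~\ref{lem:main} holds for every instance, so a guarantee for another family of distributions requires only a tail bound on the payment under a good reserve. For example, with any correlation among the bidders, the learned reserve loses at most $7\sqrt\beta\int_0^\infty\sqrt{Q_r}$ against the reserve $r$.

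Two improvements that are known for a single bidder are not addressed here: the rate $\eps^{-3/2}$ for continuous MHR values \cite{HMR18}, and the removal of the factor $\ln\eps^{-1}$ \cite{JTWZ26}. It would be interesting to know whether arguments as short as these can give them for many bidders.

\appendix
\section{Missing Proof in Section~\ref{sec:alg}}
\label{app}

\begin{fact}[{Bernstein's Inequality \cite[Chapter~2]{BLM13}}]\label{fact:bernstein}
Let $Z$ be the average of $m$ independent Bernoulli variables of mean $p$, and let $t>0$. Then each of $\Pr[Z\ge p+t]$ and $\Pr[Z\le p-t]$ is at most $\exp\big(-\frac{mt^2}{2p(1-p)+2t/3}\big)$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:band}]
{\bf The shading covers the sampling error.}
Fix $i\in\{1,2\}$ and $a\in\{0,\frac1m,\dots,1\}$, and write $w=w(a)$. Consider two bad events:
\begin{enumerate}
\item[(A)] $\widehat q_i(v)\ge a$ for some $v$ with $q_i(v)\le a-w$;
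\item[(B)] $\widehat q_i(v)\le a$ for some $v$ with $q_i(v)\ge a+w$.
\end{enumerate}
If $p=a\pm w$ lies in $[0,1]$, then $p(1-p)\le a(1-a)+w$, because $x(1-x)$ is $1$-Lipschitz there. Since $2\beta a(1-a)=(w-4\beta)^2$ and $w\ge4\beta$, we get
\[
\beta\cdot\big(2p(1-p)+2w/3\big)\le(w-4\beta)^2+4\beta w\le w^2 .
\]
So for such $p$ and $t=w$, the bound in Fact~\ref{fact:bernstein} is at most $e^{-m\beta}=\delta/(8m)$.

For a fixed $v$ with $q_i(v)\le a-w$, the count $m\,\widehat q_i(v)$ is stochastically dominated by $\mathrm{Bin}(m,a-w)$. Hence $\Pr[\widehat q_i(v)\ge a]\le\delta/(8m)$. As $v$ varies these events are nested, because $\widehat q_i$ is monotone. By continuity of probability, their union (A) obeys the same bound. Event (B) is symmetric.

There are $4(m+1)\le8m$ bad events in total, so with probability at least $1-\delta$ none occurs. In that case, taking $a=\widehat q_i(v)$ shows that $|\widehat q_i(v)-q_i(v)|\le w(\widehat q_i(v))$ for all $i$ and $v$.

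\medskip\noindent{\bf The shading is small.}
Fix $i$ and $v$, and write $q=q_i(v)$, $a=\widehat q_i(v)$, $w=w(a)$ and $\widetilde q=(a-w)_+$. From $|a-q|\le w$ we get
\[
0\le q-\widetilde q\le2\min\{q,w\}.
\]
Moreover, $(w-4\beta)^2\le2\beta a\le2\beta(q+w)$, and so $w^2\le2\beta q+10\beta w$. If $w\le q$, this gives $w^2\le12\beta q$. If $w>q$, it gives $w\le12\beta$ and thus $q^2\le12\beta q$. In both cases $\min\{q,w\}\le\sqrt{12\beta q}$, so $q-\widetilde q\le\sqrt{48\beta q}\le7\sqrt{\beta q}$.
\end{proof}

\end{document}
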